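# The Energy Region of Federated Learning over a Wireless Channel: Fundamental Limit and an Optimal Protocol

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) over a wireless uplink drains the batteries of the user equipments (UEs). This cost is usually minimized for one fixed algorithm and one fixed access scheme. We determine it over all algorithms and all codes, up to absolute constants, for smooth strongly convex losses and a Gaussian multiple-access channel with a free downlink. Let $d$ be the dimension, $\rho$ the condition number and $\epsilon$ the accuracy, and let UE $n$ have data weight $p_n$ and noise-to-gain ratio $\nu_n$. For small $\epsilon$ and large $d$, the answer is the family of energy profiles $d\ln(1/\epsilon)\,\nu_n(1+\sqrt{\rho p_n\pi_n})$, where $\pi$ ranges over probability vectors. We first give a hybrid analog and digital protocol whose energy vector stays below one of these profiles on every instance. We then show that every profile can be forced on all UEs simultaneously, even when local computation is unlimited. Hence one protocol is order-optimal for every monotone norm of the UEs' energies. The same protocol is optimal within a logarithmic factor for every weighted sum of total energy and transmission time.

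## I. Introduction

In FL, many devices train a common model while their data stay local. When the devices share a wireless uplink, every update costs transmit energy and air time. The devices also differ in their data and channels, so the burden of training is uneven.

Dinh et al. [1] formulated this as a resource allocation problem. Their algorithm FEDL converges linearly for smooth strongly convex losses with arbitrarily heterogeneous data. They run it over a time-shared uplink and minimize energy plus $\kappa$ times training time. The resulting optimum is that of one algorithm and one access scheme. It leaves open how much energy the learning task itself requires, and which devices must spend it.

Counting rounds or bits does not answer this question. The channel adds simultaneous signals, so a noisy sum of $N$ gradients can cost far less than $N$ messages. A device may also solve local problems exactly, use feedback, or spread a weak signal over a long time. A converse has to cover all these options.

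We show that the answer is described by the profiles

$$\mathcal E_n(\pi):=d\,\ell\,\nu_n\bigl(1+\sqrt{\rho\,p_n\pi_n}\bigr),\qquad \ell:=\ln(1/\epsilon),\tag{1}$$

where $\pi$ is a probability vector on the UEs. These profiles form the upper part of the ellipsoid $\sum_n p_n^{-1}\bigl(E_n/(d\ell\nu_n)-1\bigr)^2=\rho$. The contributions are the following.

- We design a protocol, FEDR, that uses $O(d\sqrt\rho\,\ell)$ channel uses. On every instance, with high probability, its energy vector is at most a constant times $\mathcal E(\pi)$ for some $\pi$. No UE needs the weight or channel of another UE.
- We prove a strong converse. For every $\pi$ there is a random quadratic instance on which any successful protocol with total energy $O(d)$ makes every UE $n$ spend a constant fraction of $\mathcal E_n(\pi)$. Local computation, coding and duration are unrestricted.
- We deduce the optimal cost for every monotone norm of the energies. In particular, the least total energy has order
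$$d\,\ell\,\Bigl(\sum\nolimits_n\nu_n+\sqrt{\rho\sum\nolimits_np_n\nu_n^2}\Bigr).$$
For identical UEs this is $d\ell\nu(N+\sqrt\rho)$. The best schemes that we know for orthogonal links need order $d\ell\nu(N+\sqrt{N\rho})$.

Section II reviews earlier work and Section III gives the model. Section IV presents the protocol. Section V gives the converse and its consequences for resource allocation, and Section VI concludes. All proofs are in the Appendix.

## II. Related Works

Energy-aware FL is studied in [1], [2] by inserting the convergence bound of a chosen algorithm into a resource allocation problem. The rate constant $\Theta$ proved for FEDL is at most $1/(2\rho^3)$. Its guarantee therefore calls for order $\rho^3\ell$ uploads from every UE.

A second line of work reduces the number of transmitted values. Acceleration [8], combined with variance reduction [9] or compression [10], [11], brings the total to order $d(N+\sqrt{N\rho})\ell$. Lower bounds with a factor $\sqrt\rho$ are known for oracle models and span-restricted methods [11], [13], [14]. For unrestricted protocols on strongly convex problems, the lower bounds that we know have order $Nd\ell$ [15]–[17]. These models do not allow signals to add in the channel.

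A third line uses that addition, through lattice codes [3] or analog transmission [4], [5]. The closest work on fundamental limits is by Jha, Mayekar and Tyagi [6] and Jha [7]. They bound the number of channel uses for convex optimization when encoders receive stochastic gradients from an oracle. In our setting each UE knows its whole loss, the losses differ, and convergence is linear.

We use several existing ideas. The protocol combines Nesterov's method, stored reference gradients and anchors [9], event-triggered uploads [12], a growing analog gain [5], and the decoding of lattice sums [3]. The converse splits the channel noise as in [7] and uses an alternating chain in the spirit of [13]. It also removes correlations by revealing a little extra information, as in [18], [19]. To our knowledge, the region (1), the refresh rule that attains it, and Theorem 3 are new.

## III. System Model

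An edge server and $N$ UEs seek the minimizer $w^*$ of

$$F(w):=\sum\nolimits_{n=1}^Np_nF_n(w),\qquad w\in\mathbb R^d,\tag{2}$$

where $p_n>0$ and $\sum_np_n=1$. Only UE $n$ knows $F_n$.

**Assumption 1.** Each $F_n$ is $L$-smooth and $\beta$-strongly convex, and $\|\nabla F_n(0)\|\le G$.

The bound $G$ only fixes the scale. Replacing $F_n(w)$ by $\beta G^{-2}F_n(Gw/\beta)$, we take $\beta=G=1$, so that $L$ equals the condition number $\rho$. An *instance* is a tuple of losses satisfying Assumption 1.

**Assumption 2.** $\max_np_n\le2/3$ and $\epsilon\le\bigl(\min_np_n/(2\rho)\bigr)^{12}$.

Thus no UE holds almost all the data, and the accuracy is high enough for every UE to matter. In particular, $\ell\ge12\ln(4\rho)>16$.

The uplink is a real Gaussian multiple-access channel with noise variance $N_0$ and fixed power gains $h_n$. Put $\nu_n:=N_0/h_n$ and $H:=\sum_n\nu_n^{-1}$. After normalizing the noise, the $i$-th channel output and the energy of UE $n$ are

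$$Y_i=\sum\nolimits_nS_{n,i}+Z_i,\qquad E_n=\nu_n\sum\nolimits_iS_{n,i}^2,\tag{3}$$

where the $Z_i$ are independent standard normal variables. As in [1], the downlink is free, so every UE can be told all past outputs.

A *protocol* has a finite number $T$ of channel uses. Each $S_{n,i}$ is an arbitrary measurable function of $F_n$, of $Y_1,\dots,Y_{i-1}$, and of shared randomness. The server computes $\hat w$ from the outputs and the shared randomness. The protocol *succeeds* if $F(\hat w)-F(w^*)\le\epsilon$. This model includes time sharing, analog aggregation, compression, UE sampling and exact local solvers. We charge only for transmission.

Throughout, $c$ and $C$ denote positive absolute constants, and $\|\cdot\|_F$ is the Frobenius norm.

## IV. Federated Learning Algorithm Design

FEDR uses the channel in two ways. Occasionally a UE updates a *reference gradient* $g_n$ digitally, so that the server knows $\bar g=\sum_ng_n$ exactly. In every round, all UEs simultaneously send the uncoded differences between their gradients and their references.

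Put $f_n:=p_n(F_n-\frac12\|\cdot\|^2)$, which is convex and $\rho p_n$-smooth. Set

$$\tau:=\frac1{2\sqrt\rho},\qquad W_t:=(1+\tau)^t,\qquad K:=\lceil3\ell/\tau\rceil,\qquad M:=\lfloor1/\tau\rfloor .$$

Fix a lattice $\Lambda\subset\mathbb R^d$ with minimum distance at least $4\sqrt d$ and covering radius at most $6\sqrt d$. A *level* is a power of two in $[1,8\rho^{1/4}]$. In round $t$, level $\theta$ has gain $\zeta_t(\theta):=6\sqrt{dW_t}/\theta$.

**Local computation.** The server holds two vectors $w^t$ and $z^t$. UE $n$ holds an anchor $a_n$, a weight $B_n$, a counter $\Gamma_n$ and a level $\theta_n$. Their current values define two points:

$$x_n:=\frac{W_tw^t-B_na_n}{W_t-B_n},\qquad y_n:=\frac{W_t(w^t+\tau z^t)-B_na_n}{W_{t+1}-B_n}.\tag{4}$$

Each UE thus evaluates gradients at points extrapolated away from its own anchor.

**Global update.** From a gradient estimate $\hat g^t$, the server computes

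$$z^{t+1}=\frac{z^t-\tau\hat g^t}{1+\tau},\qquad w^{t+1}=\frac{w^t+\tau z^{t+1}}{1+\tau}.\tag{5}$$

---

**Algorithm 1: FEDR**

Start with $w^0=z^0=\bar g=0$, $a_n=g_n=0$, $B_n=\frac12$, $\Gamma_n=0$ and $\theta_n=1$. For $t=0,\dots,K-1$:

1. **Refresh.** UE $n$ refreshes if $M$ divides $t$ or if $W_t\|\nabla f_n(x_n)-\nabla f_n(a_n)\|^2>\theta_n^2$. A refresh has four steps.
   - Add $\gamma:=W_t\|\nabla f_n(x_n)-\nabla f_n(w^t)\|^2+W_t\|\nabla f_n(a_n)-\nabla f_n(w^t)\|^2$ to $\Gamma_n$.
   - Double $\theta_n$ while $\theta_n^4\ell<\Gamma_n$.
   - Set $a_n=w^t$ and $B_n=W_t/2$.
   - Find the point $q_n\in\Lambda$ nearest to $\zeta_t(\theta_n)(\nabla f_n(w^t)-g_n)$, and add $q_n/\zeta_t(\theta_n)$ to $g_n$.
2. **Digital phase.** Each level $\theta$ has one flag symbol, in which its refreshing UEs send $2\sqrt d$. If the output exceeds $\sqrt d$, a slot of $d$ symbols opens and those UEs send their $q_n$ together. The server rounds the output to $\Lambda$, divides by $\zeta_t(\theta)$, and adds the result to $\bar g$.
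3. **Analog phase.** In one slot, every UE sends $\sqrt{d\tau W_t}\,(\nabla f_n(y_n)-g_n)$. From the output $Y$, the server forms $\hat g^t=\bar g+Y/\sqrt{d\tau W_t}$.
4. **Update.** The server applies (5) and broadcasts the result.

Output $\hat w=z^K$.

---

A UE whose level leaves the allowed range falls silent. The run is cut off at the length stated below.

**Theorem 1.** *Under Assumptions 1 and 2, on every instance, the following holds with probability at least $1-C\rho\ell\,e^{-d/(4\sqrt\rho)}$. FEDR succeeds within $Cd\sqrt\rho\,\ell$ channel uses, and there is a probability vector $\pi$ such that*

$$E_n\le C\,\mathcal E_n(\pi)\quad\text{for all }n.$$

We make three remarks.

1. A refresh merges $x_n$ and $a_n$ into their weighted mean $w^t$. By convexity, this lowers a Lyapunov function. The total decrease available is $O(\ell)$, and $\pi_n$ is the share of it caused by UE $n$. The vector $\pi$ depends on the run and is not an input.
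2. In units of $d\ell\nu_n$, level $\theta$ costs about $\theta^2$ in the analog phase and $1+\rho p_n\pi_n/\theta^2$ in the digital phase. The doubling rule balances these two costs, which produces the square root in (1).
3. Each UE computes at most three gradients in each of $O(\sqrt\rho\,\ell)$ rounds. Its gradient workload has the same order as in accelerated gradient descent.

## V. Fundamental Limits over Wireless Networks

### A. The converse

**Theorem 2.** *Fix $N$, $(p_n)$, $(\nu_n)$, $\rho$ and $\epsilon$ satisfying Assumption 2. Fix a probability vector $\pi$ and any constant $\bar E$. For each large $d$ there is a random quadratic instance such that, uniformly over all protocols,*

$$\Pr\Bigl(\text{success},\ \ \sum\nolimits_nE_n\le\bar Ed,\ \ E_n\le c\,\mathcal E_n(\pi)\text{ for some }n\Bigr)\to0\qquad(d\to\infty).$$

The constant $c$ does not depend on $\bar E$. So the other UEs cannot relieve UE $n$ by spending any fixed multiple of their own profiles. Some cap is needed, since otherwise they could send their entire losses to UE $n$.

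### B. A two-party problem

We prove Theorem 2 by separating one UE from all the others. In a *dialogue*, Alice and Bob hold independent private inputs and see an independent public variable. They alternate for a fixed finite number of turns. The law of each message depends on the public variable, the earlier messages and the speaker's input. The *transcript* consists of the public variable and the messages. By Bayes' rule, the inputs remain independent given any initial part of the transcript, and each message changes only the speaker's posterior.

Let $\varphi_A$ be the density of the final posterior of Alice's input with respect to its prior. Her *leakage* is

$$\mathcal I_A:=\ln\mathbb E\,\|\varphi_A\|_{L^2(\text{prior})},$$

which is half of Sibson's information of order two [20]. Define $\mathcal I_B$ in the same way. If $\mathcal B$ is a transcript-dependent set of prior measure at most $\delta$, the Cauchy–Schwarz inequality gives

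$$\Pr(\text{Alice's input}\in\mathcal B)\le e^{\mathcal I_A}\sqrt\delta .\tag{6}$$

**Lemma 1.** *Split the UEs into two groups. Suppose that, given the public variable, Alice's input determines the losses of the first group and Bob's input those of the second. For every protocol and all caps $\mathcal S_A,\mathcal S_B$, there is a dialogue with the following properties. It reproduces $\hat w$ whenever $\sum_i(\sum_{n\in\text{group}}S_{n,i})^2$ is within its cap for both groups. For every $u\ge1$,*

$$\mathcal I_A\le\tfrac T4\ln u+\mathcal S_A/u,\qquad \mathcal I_B\le\tfrac T4\ln u+\mathcal S_B/u .$$

Now let Alice hold $P$ and Bob hold $Q$, independent uniformly random orthogonal projections of rank $r$ in $\mathbb R^D$. We let $D\to\infty$ with $s:=r/D\le\frac12$ and $s\to s_\infty>0$. Put

$$\sigma:=\sqrt{s(1-s)},\qquad\hat P:=(P-sI)/\sigma,\qquad\hat Q:=(Q-sI)/\sigma.$$

For a fixed unit vector $b$, define the chain

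$$e_0:=b,\qquad e_{j+1}:=\hat X_je_j,\qquad \hat X_j:=\begin{cases}\hat Q,&j\text{ even},\\ \hat P,&j\text{ odd}.\end{cases}\tag{7}$$

**Theorem 3.** *Let $c_0=10^{-6}$ and fix $k\ge1$. Suppose that $\mathcal I_A\le c_0kD$ and $\mathcal I_B=O(D)$. Then every function $\hat x$ of the transcript with $\|\hat x\|\le1$ satisfies*

$$\Pr\bigl(|\langle\hat x,e_{2k}\rangle|>e^{-2k}\bigr)\to0 .$$

The essential feature is that $c_0$ does not depend on $s_\infty$. Bob needs only the part of Alice's vector that lies in his $r$-dimensional subspace. Alice does not know that subspace, and she must pay for all $D$ dimensions at each link of the chain. We can therefore hide many small problems in $\mathbb R^d$, each costing its owner order $d$ per link.

**Lemma 2.** *Put $\alpha:=(\rho-1)/3$. Fix $\alpha'$ with $6/s_\infty\le\alpha'\le\alpha$, and let $x^*:=(I+\alpha(I-Q)+\alpha'P)^{-1}b$. Suppose that*

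$$\mathcal I_A\le\tfrac{c_0}{20}\,D\ell\sqrt{\alpha's_\infty},\qquad\mathcal I_B=O(D).$$

*Then every function $\hat x$ of the transcript satisfies $\Pr(\|\hat x-x^*\|\le5\sqrt\epsilon)\to0$.*

### C. Solution to the resource allocation problem

A protocol *meets* a budget if, on every instance, it succeeds within that budget with probability at least $1/2$. In the next two statements, Assumption 2 holds and $d$ is sufficiently large in terms of all other parameters.

**Corollary 1.** *Let $\Phi$ be a norm on $\mathbb R^N$ that is nondecreasing in each coordinate on the nonnegative orthant. The least budget for $\Phi(E_1,\dots,E_N)$ that a protocol can meet is within absolute constant factors of $\max_\pi\Phi(\mathcal E(\pi))$. FEDR attains this order for every such $\Phi$.*

For the most heavily loaded UE, the optimum has order $d\ell\max_n\nu_n(1+\sqrt{\rho p_n})$. For the total energy, the Cauchy–Schwarz inequality gives the order $d\ell\,\mathsf e$, where

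$$\mathsf e:=\sum\nolimits_n\nu_n+\sqrt{\rho\sum\nolimits_np_n\nu_n^2}.$$

The cost of poor conditioning is thus governed by the root mean square of the $\nu_n$. It increases when the channels are spread out at a fixed mean, in line with the effect of heterogeneity observed numerically in [1].

Following [1], we next charge $\kappa>0$ units of energy for each channel use.

**Corollary 2.** *Let $\mathcal C(\kappa)$ be the infimum of $E+\kappa T$ over protocols of length $T$ that meet the total energy budget $E$. Then*

$$c\,d\ell\Bigl(\mathsf e+\frac{\kappa\sqrt\rho}{\ln(2+\kappa H)}\Bigr)\le\mathcal C(\kappa)\le C\,d\ell\,\bigl(\mathsf e+\kappa\sqrt\rho\bigr).$$

FEDR attains the upper bound without knowing $\kappa$. It is optimal up to a constant when $\kappa\le\mathsf e/\sqrt\rho$, and up to a factor $O(\ln(2+\kappa H))$ for every $\kappa$. Apart from this factor, transmit energy and air time can be minimized together.

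## VI. Conclusions

We determined, up to absolute constants, the transmit energies that smooth strongly convex FL requires on a Gaussian multiple-access channel. One protocol attains them for all channel gains and all monotone norms of the UEs' energies.

The results have limits. The converse is asymptotic in $d$ and gives no explicit threshold. A logarithmic gap remains when time is very expensive. The protocol assumes synchronized UEs that know their own channels, and we do not address peak power limits or the complexity of lattice decoding.

## Appendix

### A. Existing results used in the proofs

**Smooth convex functions** [8, Theorem 2.1.5]. The Bregman divergence of $f_n$ satisfies

$$D_n(x,y):=f_n(x)-f_n(y)-\langle\nabla f_n(y),x-y\rangle\ge\frac{\|\nabla f_n(x)-\nabla f_n(y)\|^2}{2\rho p_n}.\tag{8}$$

**Lattices** [21]. In every dimension there is a lattice whose covering radius is at most three times its packing radius. Rescaling it gives $\Lambda$.

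**Concentration.** Let $\lambda$ be the uniform law on rank-$r$ projections of $\mathbb R^D$. With the Frobenius metric, $SO(D)$ has Ricci curvature $(D-2)/4$. Its Haar measure therefore satisfies $\operatorname{Ent}(f^2)\le\frac8{D-2}\mathbb E|\nabla f|^2$ [22, Chapter 5]. For a fixed projection $P$, the map $O\mapsto OPO^\top$ does not increase the length of curves. So the following consequences hold for $\lambda$, with $|\nabla f|$ the local Lipschitz constant in Frobenius norm.

For Lipschitz $f$, the Poincaré inequality and the moment inequality of [23] give

$$\operatorname{Var}_\lambda f\le\frac4{D-2}\|\nabla f\|_{L^2(\lambda)}^2,\qquad\|f\|_{L^D(\lambda)}^2\le\|f\|_{L^2(\lambda)}^2+4\|\nabla f\|_{L^D(\lambda)}^2.\tag{9}$$

By [24], every law $\mu$ admits a coupling of $P\sim\mu$ and $P_0\sim\lambda$ with

$$\mathbb E\|P-P_0\|_F^2\le\frac{8\,\mathrm{KL}(\mu\|\lambda)}{D-2}.\tag{10}$$

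**Asymptotic freeness** [25]. For independent uniform $P$ and $Q$, every fixed nonempty alternating product $\Pi$ of $\hat P$ and $\hat Q$ satisfies $D^{-1}\mathbb E\operatorname{tr}\Pi\to0$.

### B. Proof of Theorem 1

We may assume $d\ge\sqrt\rho$, since the claim is otherwise vacuous. Let $J=O(\sqrt\rho)$ be the number of levels, and put $u^t:=z^t-w^*$. Call a run *regular* if:

- every flag noise is below $\sqrt d$ in absolute value;
- the noise vector of every slot has norm below $2\sqrt d$;
- the noise $Z^t$ of each analog slot satisfies $|\langle Z^t,u^t\rangle|\le\sqrt{d\tau}\,\|u^t\|$.

There are at most $K(2J+2)=O(\rho\ell)$ conditions. Each fails with conditional probability at most $2e^{-d\tau/2}$. This gives the stated probability.

Fix a regular run. While the levels are in range, all flags and lattice sums are decoded correctly. Hence

$$\hat g^t=\sum\nolimits_n\nabla f_n(y_n)+\xi^t,\qquad\xi^t:=Z^t/\sqrt{d\tau W_t}.$$

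Steps 1 and 2 apply to every initial part of the run and show that the next refresh keeps the levels in range. By induction, this identity holds throughout.

Every UE refreshes at least once in $M$ rounds, and $(1+\tau)^M<3$. Together with the covering radius of $\Lambda$ and $\|\nabla f_n(0)\|\le1$, this gives

$$W_t/6\le B_n\le W_t/2,\qquad W_t\|\nabla f_n(a_n)-g_n\|^2\le3\theta_n^2\tag{11}$$

both before and after the refresh step of each round.

**Step 1: A Lyapunov function.** Put $\phi_n(x):=D_n(x,w^*)\ge0$, $A_n:=W_t-B_n$, and

$$V:=\bigl(\tfrac12+\tfrac\tau4\bigr)W_t\|u^t\|^2+\sum\nolimits_n\bigl(A_n\phi_n(x_n)+B_n\phi_n(a_n)\bigr).$$

Initially $V\le\frac54(F(0)-F(w^*))\le1$.

A refresh replaces both $x_n$ and $a_n$ by $w^t$. Since $A_nx_n+B_na_n=W_tw^t$, it lowers $V$ by

$$A_nD_n(x_n,w^t)+B_nD_n(a_n,w^t)\ge\frac{\gamma}{12\rho p_n},\tag{12}$$

where we used (8) and (11).

Next consider the update (5). Write $\delta:=z^{t+1}-z^t$ and $A_n^+:=A_n+\tau W_t$. By (4), the point $y_n$ and the next value $x_n^+$ of $x_n$ satisfy

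$$A_n^+y_n=A_nx_n+\tau W_tz^t,\qquad A_n^+x_n^+=A_nx_n+\tau W_tz^{t+1}.$$

Apply smoothness of $\phi_n$ at $y_n$ and split the linear term according to the second identity. Since $\phi_n(y_n)+\langle\nabla\phi_n(y_n),w^*-y_n\rangle\le0$ and $A_n^+\ge W_t/2$, we obtain

$$A_n^+\phi_n(x_n^+)\le A_n\phi_n(x_n)-A_nD_n(x_n,y_n)+\tau W_t\langle\nabla\phi_n(y_n),u^{t+1}\rangle+\tfrac{p_n}4W_t\|\delta\|^2.\tag{13}$$

Because $\sum_n\nabla f_n(w^*)=-w^*$, the update reads $\tau\sum_n\nabla\phi_n(y_n)=-\delta-\tau u^{t+1}-\tau\xi^t$. Therefore

$$\tau\sum\nolimits_n\langle\nabla\phi_n(y_n),u^{t+1}\rangle=\tfrac12\|u^t\|^2-\bigl(\tfrac12+\tau\bigr)\|u^{t+1}\|^2-\tfrac12\|\delta\|^2-\tau\langle\xi^t,u^t+\delta\rangle .$$

Regularity and Young's inequality give

$$\tau W_t|\langle\xi^t,u^t\rangle|\le\tfrac\tau4W_t\|u^t\|^2+\tau,\qquad\tau W_t|\langle\xi^t,\delta\rangle|\le\tfrac14W_t\|\delta\|^2+4\tau .$$

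Sum (13) over $n$ and use $\frac12+\tau\ge(\frac12+\frac\tau4)(1+\tau)$. The terms in $\|\delta\|^2$ cancel, and

$$V^+\le V-\sum\nolimits_nA_nD_n(x_n,y_n)+5\tau.\tag{14}$$

**Step 2: Accuracy and shares.** Let $\mathcal D_n$ be the sum of all decreases attributed to UE $n$ in (12) and (14). Then

$$V+\sum\nolimits_n\mathcal D_n\le1+5\tau K\le16\ell .$$

Since $\ln(1+\tau)\ge0.8\tau$, the output satisfies

$$F(z^K)-F(w^*)\le\rho V/W_K\le16\rho\ell e^{-2.4\ell}\le\epsilon.$$

Choose a probability vector $\pi$ with $\mathcal D_n\le16\ell\pi_n$, and put $R_n:=\sqrt{\rho p_n\pi_n}$. Let $\Gamma_n':=\sum_tW_t\|\nabla f_n(x_n)-\nabla f_n(y_n)\|^2$, evaluated in the analog phases. By (8) and (12),

$$\Gamma_n+\Gamma_n'\le12\rho p_n\mathcal D_n\le192\,\ell R_n^2 .$$

If $\theta_n>1$, then $(\theta_n/2)^4\ell<\Gamma_n$, so $\theta_n^2\le56R_n$. In particular $\theta_n\le8\rho^{1/4}$, as required.

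**Step 3: Energy.** After the refresh step, $W_t\|\nabla f_n(x_n)-\nabla f_n(a_n)\|^2\le\theta_n^2$. With (11) and $R_n\le\sqrt\rho$, the analog energy of UE $n$ is at most

$$3\nu_nd\,\bigl(\tau\Gamma_n'+4\tau K\max\{1,56R_n\}\bigr)\le C\nu_nd\ell(1+R_n).$$

The lattice point nearest to a vector $v$ has norm at most $2\|v\|$. By (11), a refresh and its flag therefore cost at most $C\nu_nd(1+\gamma/\theta_n^2)$, where $\theta_n$ is the updated level. Let $\gamma_1,\gamma_2,\dots$ be the positive increments of $\Gamma_n$. The doubling rule gives

$$\sum\frac{\gamma}{\theta_n^2}\le\sqrt\ell\sum_i\frac{\gamma_i}{\sqrt{\gamma_1+\dots+\gamma_i}}\le2\sqrt{\ell\,\Gamma_n}\le28\,\ell R_n.\tag{15}$$

There are $O(\ell)$ periodic refreshes. A nonperiodic refresh that keeps the level has $2\gamma>\theta_n^2$, so (15) allows at most $56\ell R_n$ of these. The level changes at most $56R_n$ times. Hence $E_n\le C\nu_nd\ell(1+R_n)$.

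**Step 4: Time.** The flags and analog slots take $K(J+d)$ channel uses. Periodic refreshes open $O(J\ell)$ slots. The other refreshes open $O(\ell\sum_nR_n)$ slots, and $\sum_nR_n\le\sqrt\rho$. The total is $O(d\sqrt\rho\,\ell)$ channel uses. ∎

### C. Proof of Lemma 1

Add the shared randomness to the public variable. For each channel use, each party announces the summed signal of its group plus independent $\mathcal N(0,\frac12)$ noise. The sum of the two messages plays the role of $Y_i$. A party that would exceed its cap uses the zero signal from then on. This dialogue reproduces the protocol whenever both caps are respected.

Define a reference experiment in which Alice's messages are independent $\mathcal N(0,u/2)$ variables and Bob follows the same rule as before. In it, Alice's input is independent of the transcript. Let $\mathcal L$ be the likelihood ratio of the true experiment to the reference. It is a function of Alice's input and the transcript. Bayes' rule and Jensen's inequality give

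$$\mathbb E\|\varphi_A\|_{L^2(\text{prior})}=\mathbb E_{\rm ref}\|\mathcal L\|_{L^2(\text{prior})}\le(\mathbb E_{\rm ref}\,\mathcal L^2)^{1/2}.$$

A message with signal $S$ contributes a factor to $\mathcal L$ whose conditional second moment is

$$\frac u{\sqrt{2u-1}}\exp\Bigl(\frac{2S^2}{2u-1}\Bigr)\le\sqrt u\,e^{2S^2/u}.$$

So the running value of $\mathcal L^2$, divided by the product of these bounds, is a supermartingale. Thus $\mathbb E_{\rm ref}\,\mathcal L^2\le u^{T/2}e^{2\mathcal S_A/u}$. The argument for Bob is the same. ∎

### D. Proof of Theorem 3

Constants in $O(\cdot)$ may depend on $k$, $s_\infty$ and the bound on $\mathcal I_B/D$. We write $x\approx y$ when $\|x-y\|\to0$ in probability, and $o_P(1)$ for a term that tends to zero in probability. All vectors and operator norms below are bounded as $D\to\infty$. We use the identities

$$\hat P^2=I+\gamma_s\hat P,\qquad\hat Q^2=I+\gamma_s\hat Q,\qquad\gamma_s:=(1-2s)/\sigma.\tag{16}$$

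Steps 1–5 show that the posterior means of the $e_j$ obey the recursion (7), with each matrix replaced by its posterior mean. Steps 6 and 7 bound the growth of these means by Alice's leakage.

**Step 1: Products under the prior.** Fix $j\ge0$ and put $\Pi:=\hat Q(\hat P\hat Q)^j$. We claim that

$$\mathbb E_{Q\sim\lambda}\langle u,\Pi v\rangle^2\to0\quad\text{uniformly in }P\text{ and unit vectors }u,v.\tag{17}$$

The matrix $\mathbb E_Q\Pi$ commutes with every orthogonal matrix that commutes with $P$. It is therefore a linear combination of $I$ and $\hat P$. The coefficients are $D^{-1}\mathbb E\operatorname{tr}\Pi$ and $D^{-1}\mathbb E\operatorname{tr}(\hat P\Pi)$. They do not depend on $P$, and they tend to zero by freeness. The variance of $\langle u,\Pi v\rangle$ is $O(1/D)$ by (9). This proves (17).

By (16), $\|e_{j+1}\|^2=\|e_j\|^2+\gamma_s\langle b,e_{2j+1}\rangle$. So (17) implies

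$$\langle b,e_j\rangle\approx0\quad(j\ge1),\qquad\|e_j\|\approx1\quad(j\ge0).\tag{18}$$

**Step 2: Products under a diffuse law.** For a law $\mu$ of $P$, put $\bar P:=\mathbb E_\mu\hat P$. Call $\mu$ *diffuse* if $\mathbb E_\mu\langle u,(\hat P-\bar P)v\rangle^2\le D^{-1/4}$ for all unit $u,v$. Define

$$f_{u,v}(Q):=\Bigl(\mathbb E_\mu\bigl\langle u,(\hat P\hat Q)^j(\hat P-\bar P)v\bigr\rangle^2\Bigr)^{1/2},\qquad\omega_j(Q):=\sup_{\|u\|=\|v\|=1}f_{u,v}(Q).$$

We claim that, for each fixed $j$,

$$\|\omega_j\|_{L^D(\lambda)}\to0\quad\text{uniformly over diffuse }\mu.\tag{19}$$

For $j=0$ this is the definition. Let $j\ge1$ and assume (19) for smaller indices. By (17) and Fubini's theorem, $\|f_{u,v}\|_{L^2(\lambda)}\to0$ uniformly.

Differentiate the inner product in $f_{u,v}$ with respect to $\hat Q$ in a direction $\Delta$. The result is $\sum_{i<j}\langle u_i,\Delta v_i\rangle$, where $\|u_i\|=O(1)$ and $v_i=(\hat P\hat Q)^i(\hat P-\bar P)v$. Applying the definition of $\omega_i$ to each row of $\Delta$ gives

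$$\mathbb E_\mu\|\Delta v_i\|^2\le\|\Delta\|_F^2\,\omega_i(Q)^2.$$

Hence $|\nabla f_{u,v}|\le O(1)\sum_{i<j}\omega_i$. By (9), $\|f_{u,v}\|_{L^D(\lambda)}\to0$ uniformly.

The unit sphere has a $\frac14$-net of at most $9^D$ points. Since $f_{u,v}$ is the norm of a bilinear map of $(u,v)$, the supremum $\omega_j$ is at most twice its maximum over pairs from the net. Thus $\|\omega_j\|_{L^D}\le162\sup_{u,v}\|f_{u,v}\|_{L^D}$, which proves (19). The same statement holds with $P$ and $Q$ exchanged.

**Step 3: Making both posteriors diffuse.** By (9), the prior is diffuse for large $D$. We append extra bits to each of Alice's messages. While her posterior is not diffuse, take the first violating pair $(u,v)$ in a fixed countable dense set. She announces whether $\xi:=\langle u,(\hat P-\bar P)v\rangle$ is positive. She sends at most $\lfloor D^{3/4}\rfloor$ such bits in the whole dialogue. Bob does the same. The original messages are generated as before.

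Given the original transcript, Alice's bits partition her inputs into at most $2^{D^{3/4}}$ cells. Her new posterior is the old one conditioned on a cell. So her leakage grows by at most $D^{3/4}$, and likewise for Bob.

Let $\mathcal F_t$ be the augmented transcript after turn $t$, including that turn's bits. Let $\bar P_t$ and $\bar Q_t$ be the conditional means of $\hat P$ and $\hat Q$. Let $\mathcal K_t$ be the relative entropy of Alice's posterior with respect to $\lambda$.

For a density $\varphi$, Jensen's inequality gives $\int\varphi\ln\varphi\,d\lambda\le2\ln\|\varphi\|_{L^2}$. The $L^2$ norm of the posterior density is a submartingale. Hence, at any stopping time,

$$\mathbb E\,\mathcal K_t=O(D),\qquad\Pr(\mathcal K_t>3c_0kD)\to0.\tag{20}$$

The first bound also holds for Bob. By (10), there is $C_1=O(1)$ with

$$\mathbb E\|\bar P_t\|_F^2+\mathbb E\|\bar Q_t\|_F^2\le C_1.\tag{21}$$

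When a bit is sent, $\xi$ has conditional mean zero and variance above $D^{-1/4}$, and $|\xi|\le1/\sigma$. The bit changes its conditional mean by $\mathbb E|\xi|\ge\sigma D^{-1/4}$ in expected absolute value. So each bit contributes at least $\sigma^2D^{-1/2}$ to the expected squared Frobenius increments of the martingale $\bar P$. By (21), Alice sends $O(D^{1/2})$ bits on average, and so does Bob. With probability tending to one, neither reaches the limit, and both posteriors are diffuse after every turn.

**Step 4: Phases.** Fix $\delta>0$ and an integer $n_0$. Put $t_0=0$. Let $t_{i+1}$ be the first turn after $t_i$ at which $\|\bar P_t-\bar P_{t_i}\|_F>\delta$ or $\|\bar Q_t-\bar Q_{t_i}\|_F>\delta$. If there is none, let it be the last turn. We use $n_0$ phases. A superscript $i$ denotes the value at $t_i$, and $\Delta_i$ denotes the change from $t_i$ to $t_{i+1}$.

By (21), the variable $\Xi:=\sum_{i<n_0}(\|\Delta_i\bar P\|_F^2+\|\Delta_i\bar Q\|_F^2)$ has mean at most $C_1$. Therefore

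$$\Pr(t_{n_0}\text{ is not the last turn})\le C_1/(n_0\delta^2).\tag{22}$$

Each turn changes only one posterior. So in every phase at least one of the two increments has Frobenius norm at most $\delta$, and

$$\sum\nolimits_i\|\Delta_i\bar P\|_F^2\,\|\Delta_i\bar Q\|_F^2\le\delta^2\,\Xi.\tag{23}$$

Diffuseness and conditional Jensen also give, for bounded $\mathcal F_{t_i}$-measurable vectors $u,v$,

$$\langle u,\bar P^{i'}v\rangle\approx\langle u,\bar P^iv\rangle\qquad(i'\ge i).\tag{24}$$

**Step 5: The posterior means factorize.** Put $m_j^i:=\mathbb E[e_j\mid\mathcal F_{t_i}]$ and $\bar X_j^i:=\mathbb E[\hat X_j\mid\mathcal F_{t_i}]$. Fix $i$ and omit it. For a random vector $x$, define

$$[x]:=\sup_{\|u\|=1}\mathbb E\bigl[\langle u,x\rangle^2\mid\mathcal F_{t_i}\bigr]^{1/2}.$$

Form $\omega_l$ from Alice's posterior at $t_i$. Fix $\eta>0$. When that posterior is diffuse, (19) shows that the set $\{\omega_l>\eta\}$ has prior measure at most $(o(1)/\eta)^D$. Since $\mathcal I_B=O(D)$, inequality (6) for Bob gives $\omega_l(Q)\approx0$.

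For $j=2l+1$ we have

$$\langle u,(\hat P-\bar P)e_j\rangle=\langle\hat Qb,(\hat P\hat Q)^l(\hat P-\bar P)u\rangle.$$

The inputs are conditionally independent, so

$$[(\hat P-\bar P)e_j]^2\le\sigma^{-2}\,\mathbb E[\omega_l(Q)^2\mid\mathcal F_{t_i}]\approx0.$$

For $j=2l$ we have $\langle u,(\hat Q-\bar Q)e_j\rangle=\langle b,(\hat Q\hat P)^l(\hat Q-\bar Q)u\rangle$, and the same argument applies with the parties exchanged. Now write

$$e_{j+1}-\bar X_jm_j=(\hat X_j-\bar X_j)e_j+\bar X_j(e_j-m_j).$$

The seminorm $[\,\cdot\,]$ bounds the norm of the conditional mean and does not increase under centering. Induction on $j$ yields

$$m_{j+1}\approx\bar X_jm_j,\qquad[e_j-m_j]\approx0.\tag{25}$$

We draw three consequences. First, if $j$ and $j'$ have the same parity, then (25), the symmetry of the matrices and (18) give

$$\langle m_{j'},\bar X_jm_j\rangle\approx\langle b,m_{j+j'+1}\rangle\approx0.\tag{26}$$

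Second, Jensen's inequality and (16) give $\|\bar Qm_{2l}\|^2\le\|m_{2l}\|^2+\gamma_s\langle m_{2l},\bar Qm_{2l}\rangle$. With (25) and (26),

$$\|m_{2l+1}\|^2\le\|m_{2l}\|^2+o_P(1).\tag{27}$$

Third, $[\Delta_im_j]\le[e_j-m_j^i]\approx0$. Hence $\langle m_j^i,\Delta_im_j\rangle\approx0$. By (21), we also have

$$\mathbb E\bigl[\|\bar X_j^i\Delta_im_j\|^2\mid\mathcal F_{t_i}\bigr]\le\|\bar X_j^i\|_F^2\,[\Delta_im_j]^2\approx0.$$

Subtracting (25) at $t_i$ from (25) at $t_{i+1}$ now gives $\Delta_im_{j+1}\approx(\Delta_i\bar X_j)m_j^{i+1}$. Applying this twice,

$$\Delta_im_{2l+2}\approx(\Delta_i\bar P)\,m_{2l+1}^i+(\Delta_i\bar P)(\Delta_i\bar Q)\,m_{2l}^{i+1}.\tag{28}$$

**Step 6: A potential.** Put $\Psi_i:=\sum_{l=0}^ke^{6l}\|m_{2l}^i\|^2\ge1$. Since $\bar P^0=\bar Q^0=0$, (25) gives $\Psi_0\approx1$. For $i<n_0$ and $0\le l<k$, define

$$v_{il}:=e^{3l}\,\Psi_i^{-1/2}\,m_{2l+1}^i,\qquad u_{il}:=(\Delta_i\bar P)\,v_{il},\qquad\Sigma:=\sum\nolimits_{i,l}\|u_{il}\|^2.$$

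By (27), $\sum_l\|v_{il}\|^2\le1+o_P(1)$. Since $\langle m_j^i,\Delta_im_j\rangle\approx0$,

$$\ln\frac{\Psi_{i+1}}{\Psi_i}\le\frac{\Psi_{i+1}-\Psi_i}{\Psi_i}\approx\frac1{\Psi_i}\sum_{l=1}^ke^{6l}\|\Delta_im_{2l}\|^2.$$

Insert (28), sum over $i$, and use (23). This gives

$$\ln\Psi_{n_0}\le2e^6\,\Sigma+C_2\,\delta^2\,\Xi+o_P(1),\tag{29}$$

where $C_2$ depends only on $k$ and $s_\infty$.

**Step 7: Bounding $\Sigma$ independently of $s$.** Put $U:=\sum_{i,l}u_{il}v_{il}^\top$. From now on, $\bar P$ and $\mathcal K$ denote the values at $t_{n_0}$. We claim that

$$\langle\bar P,U\rangle\approx\Sigma,\qquad\|U\|_F^2\le\Sigma+o_P(1),\qquad\operatorname{tr}(U\bar PU^\top)\approx0.\tag{30}$$

For the first relation, (24) gives

$$\langle u_{il},\bar Pv_{il}\rangle\approx\langle u_{il},\bar P^{i+1}v_{il}\rangle=\|u_{il}\|^2+\langle\bar P^iv_{il},(\Delta_i\bar P)v_{il}\rangle\approx\|u_{il}\|^2.$$

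For $i<i'$, (24) at $t_{i'}$ gives $\langle u_{il},u_{i'l'}\rangle\approx0$. So only pairs from the same phase contribute to the other two expressions. The second relation then follows from the Cauchy–Schwarz inequality. The third follows from $\langle v_{il},\bar Pv_{il'}\rangle\approx\langle v_{il},\bar P^iv_{il'}\rangle\approx0$, by (24) and (26).

Fix the transcript at $t_{n_0}$, and couple Alice's posterior with $P_0\sim\lambda$ as in (10). Projections satisfy

$$P-P_0=(P-P_0)P+P_0(P-P_0).$$

Taking expectations over the coupling,

$$\sigma\langle\bar P,U\rangle=\mathbb E\langle P-P_0,\,UP+P_0U\rangle\le\sqrt{\frac{8\mathcal K}{D-2}}\Bigl(\sqrt{\mathbb E\|UP\|_F^2}+\sqrt{\mathbb E\|P_0U\|_F^2}\Bigr).$$

Here $\mathbb E\|P_0U\|_F^2=s\|U\|_F^2$ and $\mathbb E\|UP\|_F^2=s\|U\|_F^2+\sigma\operatorname{tr}(U\bar PU^\top)$. With (30),

$$\sigma\Sigma\le2\sqrt{8\mathcal K/(D-2)}\,\sqrt{s\Sigma}+o_P(1).$$

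Since $\sigma^2\ge s/2$, the factor $s$ cancels. By (20),

$$\Sigma\le64\,\mathcal K/D+o_P(1)\le192\,c_0k+o_P(1).$$

**Step 8: Conclusion.** We have $384e^6c_0<\frac12$. By (29) and Markov's inequality, $\ln\Psi_{n_0}\le k$ outside an event of probability at most $4C_1C_2\delta^2+o(1)$. In that case $\|m_{2k}^{n_0}\|\le e^{-5k/2}$.

When $t_{n_0}$ is the last turn, $\hat x$ is determined by $\mathcal F_{t_{n_0}}$. On that event, (25) gives $\langle\hat x,e_{2k}\rangle\approx\langle\hat x,m_{2k}^{n_0}\rangle$. With (22),

$$\limsup_{D\to\infty}\Pr\bigl(|\langle\hat x,e_{2k}\rangle|>e^{-2k}\bigr)\le4C_1C_2\delta^2+\frac{C_1}{n_0\delta^2}.$$

Let $n_0\to\infty$ and then $\delta\to0$. ∎

### E. Proof of Lemma 2

Put $A:=I+\alpha(I-Q)+\alpha'P$, so that $I\preceq A\preceq\rho I$. By (7) and (16), for $j\ge1$,

$$Ae_j=\begin{cases}\bigl(1+s(\alpha+\alpha')\bigr)e_j-\alpha\sigma e_{j-1}+\alpha'\sigma e_{j+1},&j\text{ odd},\\ \bigl(1+(1-s)(\alpha+\alpha')\bigr)e_j+\alpha'\sigma e_{j-1}-\alpha\sigma e_{j+1},&j\text{ even}.\end{cases}$$

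The random sequence $(\langle x^*,e_j\rangle)_{j\ge0}$ is tight. Let $(x_j)$ be any subsequential limit in law. We have $x_0\ge1/\rho$, and (18) gives $|x_j|\le1$. For $j\ge1$, we also have $\langle x^*,Ae_j\rangle=\langle b,e_j\rangle\approx0$. Eliminating the odd terms from the resulting equations gives

$$x_{2l-2}+(2+\chi)x_{2l}+x_{2l+2}=0\quad(l\ge1),\qquad\chi:=\frac{1+\alpha+\alpha'}{\alpha\alpha's_\infty(1-s_\infty)}\le\frac6{\alpha's_\infty}.$$

The only bounded solution is $x_{2l}=(-1)^le^{-l\vartheta}x_0$, where $\vartheta>0$ satisfies $2\cosh\vartheta=2+\chi$. In particular $\vartheta\le\sqrt\chi$.

Take $k:=\lfloor\frac\ell4\sqrt{\alpha's_\infty/6}\rfloor$. Then $k\vartheta\le\ell/4$, $k\ge\ell/4-1$, and $k\ge\ell\sqrt{\alpha's_\infty}/20$. The last inequality shows that Theorem 3 applies. We may project $\hat x$ onto the unit ball, which contains $x^*$. With probability tending to one,

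$$|\langle x^*,e_{2k}\rangle|\ge\frac{e^{-\ell/4}}{2\rho},\qquad|\langle\hat x,e_{2k}\rangle|\le e^{2-\ell/2},\qquad\|e_{2k}\|\le2 .$$

If also $\|\hat x-x^*\|\le5e^{-\ell/2}$, these bounds imply $e^{\ell/4}\le2(10+e^2)\rho<35\rho$. This contradicts $e^{\ell/4}\ge(4\rho)^3$. ∎

### F. Proof of Theorem 2

**The instance.** Since $\max_np_n\le2/3$, the UEs split into groups $\mathcal N_1$ and $\mathcal N_2$ with total weights $p(\mathcal N_g)\ge1/3$. Let $V_0,V_1,V_2$ be orthogonal coordinate subspaces of dimension $d':=\lfloor d/3\rfloor$. With $\alpha=(\rho-1)/3$, call UE $n$ *active* if $\alpha p_n\pi_n\ge24$.

For an inactive UE, set $r_n=0$ and $P_n=Q_n=0$. For an active $n\in\mathcal N_g$, set

$$r_n:=\lfloor\pi_nd'/4\rfloor,\qquad d_n:=d'-2\sum\nolimits_{m\in\mathcal N_g\setminus\{n\}}r_m\ge d'/2.$$

Draw two independent uniform rank-$r_n$ projections of $\mathbb R^{d_n}$. Their ranges almost surely span a space of dimension $2r_n$. Let $\tilde P_n$ and $\tilde Q_n$ be their matrices in an orthonormal basis of that space. These draws are independent across UEs.

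Independently draw a uniform orthonormal basis of each of $V_1$ and $V_2$. Give each active $n\in\mathcal N_g$ its own block $O_n$ of $2r_n$ basis vectors of $V_g$. Put $P_n:=O_n\tilde P_nO_n^\top$ and $Q_n:=O_n\tilde Q_nO_n^\top$.

Let the vectors $\xi_n$ be independent and uniform in the ball of radius $\frac12$ in $V_0$. Fix $b_g\in V_g$ of norm $\frac12$ for $g=1,2$. For $n\in\mathcal N_g$ and $g'=3-g$, define

$$F_n(w):=\tfrac12\|w\|^2+\tfrac12\langle w,\mathsf H_nw\rangle-\langle\xi_n+b_1+b_2,w\rangle,$$

$$\mathsf H_n:=\alpha P_n+\frac\alpha{p(\mathcal N_g)}\Bigl(I_{V_{g'}}-\sum\nolimits_{m\in\mathcal N_{g'}}Q_m\Bigr),$$

where $I_V$ is the projection onto $V$. The two terms of $\mathsf H_n$ act on orthogonal spaces, so $0\preceq\mathsf H_n\preceq3\alpha I$. Thus Assumption 1 holds. Success implies $\|\hat w-w^*\|\le\sqrt{2\epsilon}$.

Take any sequence of protocols and fix $n$. We apply Lemma 1 twice, with $u=1$, letting Alice play UE $n$ and Bob all the others. By the Cauchy–Schwarz inequality, the event $\sum_mE_m\le\bar Ed$ keeps Bob within the cap $\mathcal S_B=H\bar Ed=O(d)$.

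**A bound for every UE.** Make everything except $\xi_n$ public. The component of $w^*$ in $V_0$ is $\sum_mp_m\xi_m$. So success places $\xi_n$ in a transcript-dependent ball of radius $\sqrt{2\epsilon}/p_n$. By Assumption 2, this ball has prior measure at most $e^{-d'\ell/4}$. Taking $\mathcal S_A=d'\ell/16$ and using (6),

$$\Pr\Bigl(\text{success},\ \sum\nolimits_mE_m\le\bar Ed,\ E_n\le\nu_nd'\ell/16\Bigr)\le e^{-d'\ell/16}.\tag{31}$$

**A bound for an active UE.** Let $n\in\mathcal N_g$ be active. Make public all the $\xi_m$, and $(O_m,\tilde P_m,\tilde Q_m)$ for all active $m\ne n$. Let $V$ be the orthogonal complement in $V_g$ of the other blocks. This space is public and has dimension $D:=d_n$.

Given the public data, $O_n$ is a uniform frame in $V$, independent of $(\tilde P_n,\tilde Q_n)$. Hence $(P_n,Q_n)$ is a uniformly rotated copy of the pair originally drawn in $\mathbb R^D$. So $P_n$ and $Q_n$ are independent uniform projections of $V$. We identify $V$ with $\mathbb R^D$ by a public isometry that takes the direction of $I_Vb_g$ to $b$. Alice's input is $P_n$ and Bob's is $Q_n$. Here $s=r_n/D\le\frac12$ converges to some $s_\infty\ge\pi_n/4$.

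The Hessian of $F$ leaves $V$ invariant. On $V$ it equals

$$I+\alpha(I-Q_n)+\alpha p_nP_n.$$

This is the matrix of Lemma 2 with $\alpha'=\alpha p_n$, and $\alpha's_\infty\ge6$ because $n$ is active. Since $V$ is a uniform subspace of $V_g$ of dimension at least $d'/2$, we have $\|I_Vb_g\|\ge\frac13$ with probability tending to one. On success, $\hat x:=I_V\hat w/\|I_Vb_g\|$ is then within $3\sqrt{2\epsilon}\le5\sqrt\epsilon$ of $x^*$.

Take $\mathcal S_A=\frac{c_0}{80}d'\ell\sqrt{\alpha p_n\pi_n}$, which is at most $\frac{c_0}{20}D\ell\sqrt{\alpha's_\infty}$. Lemma 2 gives

$$\Pr\Bigl(\text{success},\ \sum\nolimits_mE_m\le\bar Ed,\ E_n\le\tfrac{c_0}{80}\,\nu_nd'\ell\sqrt{\alpha p_n\pi_n}\Bigr)\to0.\tag{32}$$

An inactive UE has $\rho p_n\pi_n<73$, so its threshold in (31) is at least $c\,\mathcal E_n(\pi)$. If a UE is active, then $\alpha\ge\rho/4$, so the larger of its thresholds in (31) and (32) is at least $c\,\mathcal E_n(\pi)$. A union bound over the $N$ UEs finishes the proof. The convergence is uniform because the sequence of protocols was arbitrary. ∎

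### G. Proofs of Corollaries 1 and 2

Both upper bounds follow from Theorem 1.

For the lower bound in Corollary 1, let $\pi$ maximize $\Phi(\mathcal E(\pi))$. Suppose that a run has $\Phi(E_1,\dots,E_N)<c\,\Phi(\mathcal E(\pi))$, with $c$ from Theorem 2. Equivalence of norms gives $\sum_nE_n\le\bar Ed$ for a constant $\bar E$. Monotonicity gives $E_n\le c\,\mathcal E_n(\pi)$ for some $n$. By Theorem 2, successful runs of this kind have probability tending to zero on the random instance. So some fixed instance violates the budget.

For Corollary 2, Corollary 1 already gives $E\ge c\,d\ell\,\mathsf e$. Put $u:=2+\kappa H$. It remains to show that

$$(T+E/\kappa)\ln u\ge c\,d\ell\sqrt\rho.\tag{33}$$

Suppose that (33) fails for arbitrarily large $d$. For any split of the UEs, Lemma 1 with both caps equal to $HE$ gives

$$\mathcal I_A,\ \mathcal I_B\le\tfrac T4\ln u+E/\kappa\le2c\,d\ell\sqrt\rho.$$

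First let $\alpha\ge12$. Take $D=d$ and $r=\lfloor d/2\rfloor$. Give the UEs of $\mathcal N_1$ the Hessian $I+\alpha P/p(\mathcal N_1)$ and those of $\mathcal N_2$ the Hessian $I+\alpha(I-Q)/p(\mathcal N_2)$. Give all of them the linear term $-\langle b,w\rangle$. For small enough $c$, Lemma 2 with $\alpha'=\alpha$ shows that success within the budget has probability tending to zero.

Now let $\alpha<12$, so that $\rho<37$. Give every UE the loss $\frac12\|w\|^2-\langle\xi,w\rangle$, with $\xi$ uniform in the unit ball, and let Alice play all of them. By (6), success within the budget has probability at most $e^{\mathcal I_A-d\ell/8}$. This also tends to zero for small enough $c$.

In both cases the protocol fails to meet its budget. This proves (33). ∎
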